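# On the Number of Boolean Functions Computed by Generalized RBF Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized binary radial basis function (RBF) neuron tests whether its input lies in a ball of a fixed weighted norm. Friedrichs and Schmitt showed that such a neuron computes every linear threshold function on $n$ Boolean inputs, and they asked how many Boolean functions it computes altogether. We answer this question asymptotically for all weighted norms. If the matrix of the norm is diagonal, the neuron computes only the linear threshold functions. For every other matrix it computes $(1-e^{-\Theta(n)})\binom{2^n}{n+1}$ functions, with constants that do not depend on the matrix. Thus, a single pair of nonzero off-diagonal entries multiplies the number of computable functions by about $2^{n-1}/(n+1)$. The proof shows that, up to an exponentially small probability, the ellipsoid of the norm through $n+1$ random Boolean points passes through no further Boolean point.

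**Keywords:** radial basis functions, linear threshold functions, Boolean functions, computational power, random matrices

## 1 Introduction

One of the oldest ways to measure the power of a neuron model is to count the Boolean functions it computes. For the linear threshold neuron with $n$ inputs, the upper bound $2\sum_{i\le n}\binom{2^n-1}{i}$ has been known since the 1960s (see [9]). Zuev [18] determined the logarithm of the number asymptotically, using a theorem of Odlyzko [11] that was later extended by Kahn, Komlós, and Szemerédi [7]. The asymptotic value $2\binom{2^n-1}{n}$ was claimed by Irmatov [6]. Xie [17], who reports unresolved issues in that argument, has recently proved it with relative error $O(n^{-99})$.

Friedrichs and Schmitt [5] compared this model with the generalized binary RBF neuron, whose norm is given by a fixed symmetric, positive definite matrix $A$. Their main theorem says that, for every $A$, the RBF neuron computes all linear threshold functions. They found that the two classes coincide for the identity matrix, and gave one matrix for which they differ. Counting the functions computable with a given norm was left open. We know of no bounds other than the one implied by their theorem and the general bound for hyperplane arrangements, and these are an exponential factor apart. The estimates for polynomial threshold functions [1, 2] apply to the union of the classes over all norms, not to a single norm.

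In this article, we replace the inclusion by a classification and a count. The inclusion is an equality exactly if $A$ is diagonal. For every other $A$, the neuron computes $\binom{2^n}{n+1}$ functions up to an exponentially small relative error, and for no such $A$ is the error smaller than exponential. Hence, all non-diagonal norms yield asymptotically the same number of functions, and only an exponentially small fraction of these are linear threshold functions. These results are the subject of Section 3.

The count rests on a geometric theorem, proved in Section 5: the ellipsoid through $n+1$ random Boolean points almost never meets another Boolean point. We begin as Xie [17] does for hyperplanes. An additional point has affine coordinates with a large denominator, and this denominator divides all maximal minors of an integer matrix. In our case, however, one column of that matrix is a function of the others, so results on matrices with independent entries do not exclude such a divisor.

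Section 4 supplies the tools to overcome this. We use the swapping method of [7, 14], which Maples [8] adapted to finite fields, and the technique of Nguyen and Wood [10] of keeping track of the primes that divide a minor. Three further steps are needed: an induction that handles composite moduli, an exchange that handles all large primes at once, and a sieve for subset sums in $\mathbb Z^2$ that takes the place of an independent last column. Definitions and the results we quote are collected in Section 2.

## 2 Neuron Types, Generic Sets, and Auxiliary Results

We write $\operatorname{sgn}(y)=1$ for $y\ge0$ and $\operatorname{sgn}(y)=0$ otherwise. Inputs are taken from $\{0,1\}^n$.

- **Linear threshold neuron**

  It computes the functions $\operatorname{sgn}(\ell(x))$, where $\ell$ is an affine function.

- **Generalized binary RBF neuron**

  A symmetric, positive definite matrix $A$ is fixed, and $\|y\|_A=(y^TAy)^{1/2}$. Given a center $c\in\mathbb R^n$ and a radius $r\ge0$, the neuron outputs 1 if $\|x-c\|_A\le r$, and 0 otherwise.

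**Definition 1.** *The classes of Boolean functions computed by these two neurons are denoted by $\mathcal L_n$ and $\mathcal R_A$, respectively.*

Let $q(x)=x^TAx$. Then
$$\mathcal R_A=\{\operatorname{sgn}(\ell-q):\ell\text{ affine}\}.\tag{1}$$
Indeed, every affine function can be written as $\ell(x)=2c^TAx-c^TAc+b$, and then $\ell(x)-q(x)=b-\|x-c\|_A^2$. The values $b\ge0$ are the squared radii. A value $b<0$ gives the zero function, which is computed with $r=0$ and $c\notin\{0,1\}^n$. By increasing $\ell$ slightly, we may always assume in (1) that $\ell-q$ has no zero on the cube.

If $B$ consists of $n+1$ affinely independent points, exactly one affine function $\ell_B$ agrees with $q$ on $B$. The equation $q=\ell_B$ describes the ellipsoid of the form $\|x-c\|_A=r$ that passes through $B$.

**Definition 2.** *A set $B\subseteq\{0,1\}^n$ of $n+1$ affinely independent points is* generic *for $A$ if $\ell_B(y)\ne q(y)$ for all $y\in\{0,1\}^n\setminus B$.*

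Besides Bézout's theorem and Hoeffding's inequality, we use the following results.

- **Kahn, Komlós, and Szemerédi** [7, Corollary 4(b)]. There is an integer $C\ge1$ such that, for $k\le N-C$, the span of $k$ independent uniform vectors from $\{\pm1\}^N$ contains a sign vector other than these vectors and their negatives with probability $O(N^3(3/4)^N)$.
- **Rudelson and Vershynin** [13]. For $t\ge0$, the least singular value of an $N\times N$ matrix of independent uniform signs is at most $tN^{-1/2}$ with probability at most $O(t)+e^{-\Omega(N)}$.
- **Pajor** [12]. A class $\mathcal F$ of binary-valued functions on a finite set shatters at least $|\mathcal F|$ subsets. (A subset is shattered if $\mathcal F$ induces all binary-valued functions on it.)
- **Kneser** (see [15]). Let $B$ be a nonempty finite subset of an abelian group. If the $j$-fold sumset of $B$ is not invariant under any nonzero translation, it has at least $j(|B|-1)+1$ elements.
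- **Siegel's lemma.** A system of $K$ homogeneous linear equations in $N\ge2K$ unknowns, with integer coefficients of absolute value at most $R\ge1$, has a nonzero integer solution with entries of absolute value at most $NR$.

An event is called *negligible* if its probability is exponentially small in the dimension. All constants are independent of $A$.

## 3 Diagonal vs. Non-Diagonal Norms

We start with the main result. Its lower bound uses Theorem 11, which is proved in Section 5.

**Theorem 1.** *There are absolute constants $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$ and every non-diagonal, symmetric, positive definite $(n\times n)$-matrix $A$,*
$$\bigl(1-e^{-\gamma n}\bigr)\binom{2^n}{n+1}\;\le\;|\mathcal R_A|\;\le\;\Bigl(1-\frac{n^2}{5\cdot2^{n}}\Bigr)\binom{2^n}{n+1}.$$

*Proof.* By Theorem 11, $n+1$ independent uniform points form a generic set with probability at least $1-e^{-\gamma n}$. So there are at least $(1-e^{-\gamma n})\binom{2^n}{n+1}$ generic sets. In the spirit of [18], we assign distinct functions to them.

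Let $h$ be a linear functional on the space of affine functions. For each generic $B$ it has a unique representation $h(\ell)=\sum_{x\in B}h_{B,x}\ell(x)$. We choose $h$ such that all numbers $h_{B,x}$ are nonzero. Let $f_B(x)=\operatorname{sgn}(h_{B,x})$ for $x\in B$, and $f_B(x)=\operatorname{sgn}(\ell_B(x)-q(x))$ otherwise. A small perturbation of $\ell_B$ shows that $f_B\in\mathcal R_A$.

Among all $\ell$ with $\ell\ge q$ on $f_B^{-1}(1)$ and $\ell\le q$ on $f_B^{-1}(0)$, the function $\ell_B$ is the unique minimizer of $h$. Hence, $f_B$ determines $\ell_B$, which in turn determines $B$. This gives the lower bound.

For the upper bound, we observe that $\mathcal R_A$ shatters no affinely dependent set. Let $(b_x)$ be a nonzero affine dependence, with its sign chosen such that $\sum b_xq(x)\ge0$. Then $\sum b_x(\ell-q)(x)\le0$ for all $\ell$, so $b_x(\ell-q)(x)$ cannot be positive for all $x$ with $b_x\neq 0$. By Pajor's result, $|\mathcal R_A|$ is at most the number of affinely independent sets.

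There are $O(n2^{-n})\binom{2^n}{n+1}$ sets with at most $n$ elements. Among the sets with $n+1$ elements, a fraction $(1-o(1))2^{-n-1}$ lies in a given hyperplane $x_j=x_k$, and a fraction at most $4^{-n-1}$ lies in two given hyperplanes of this kind. Thus, a fraction at least $(1/4-o(1))n^22^{-n}$ is affinely dependent. The upper bound follows. □

The question of when the inclusion of [5] is proper can be settled in every dimension.

**Lemma 2.** *A Boolean function $f$ belongs to $\mathcal L_n$ if and only if both $f$ and $1-f$ belong to $\mathcal R_A$. Moreover, $\mathcal R_A=\mathcal L_n$ if and only if $A$ is diagonal.*

*Proof.* The class $\mathcal L_n$ is closed under negation, and it is contained in $\mathcal R_A$ by [5, Theorem 1]. Conversely, if $\ell-q$ and $\ell'-q$ have opposite signs everywhere on the cube, then the affine function $\ell-\ell'$ has the signs of $\ell-q$.

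If $A$ is diagonal, $q$ is affine on the cube, and (1) gives equality. Suppose that $A_{jk}\ne0$ with $j\ne k$. On the face where all other variables vanish, a suitable $\ell$ satisfies
$$\ell-q=-2A_{jk}(x_j-\tfrac12)(x_k-\tfrac12).$$
There, $f=\operatorname{sgn}(\ell-q)$ is the parity function or its negation. Hence, $f\notin\mathcal L_n$. □

For the function $f$ just constructed, $1-f$ is not computable with the given norm. Such an example was also asked for in [5]. We now compare the sizes of the two classes.

**Corollary 3.** *For every non-diagonal $A$,*
$$\bigl(1-e^{-\Omega(n)}\bigr)\frac{2^{n-1}}{n+1}\;\le\;\frac{|\mathcal R_A|}{|\mathcal L_n|}\;\le\;\bigl(1+O(n^{-99})\bigr)\frac{2^{n-1}}{n+1}.$$

*Proof.* We have $\binom{2^n}{n+1}=\frac{2^n}{n+1}\binom{2^n-1}{n}$. Combine Theorem 1 with $|\mathcal L_n|\le2\sum_{i\le n}\binom{2^n-1}{i}$ for the first inequality, and with Xie's formula $|\mathcal L_n|=2\binom{2^n-1}{n}(1+O(n^{-99}))$ [17, Theorem 1] for the second. □

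## 4 On Divisibility in Random Boolean Matrices

Throughout this section, the dimension $d$ is sufficiently large. We fix $\mu=1/(8\cdot10^8)$ and $\eta=\mu/20$. A *uniform* vector $X$ is uniformly distributed on $\{0,1\}^d$. A *lazy* vector $Y$ has independent coordinates that equal $1$ and $-1$ with probability $\mu/2$ each, and $0$ otherwise.

Over any field, a subspace of dimension $k$ contains $X$ with probability at most $2^{k-d}$, and $Y$ with probability at most $(1-\mu)^{d-k}$. The reason is that $k$ suitable coordinates determine the others [11]. We also note that a nonzero determinant of order at most $d$ with entries $0,\pm1$ has at most $d^2$ prime divisors.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi it)$. For $\theta\in\mathbb T^d$ and $z\in\mathbb Z^d$, we write $\theta\perp z$ if $\theta\cdot z=0$ in $\mathbb T$. The map $G\mapsto G^\perp$ is a bijection from the finite subgroups of $\mathbb T^d$ to the subgroups of finite index in $\mathbb Z^d$, and $G^\perp$ has index $|G|$. We put
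$$u(G)=\Pr(X\perp G),\qquad v(G)=\Pr(Y\perp G),\qquad|\theta|=\Bigl(\sum_i\sin^2\pi\theta_i\Bigr)^{1/2}.$$
The function $|\cdot|$ satisfies the triangle inequality. The numbers $u(G)$ and $v(G)$ are the averages over $\theta\in G$ of $\mathbb E\,e(\theta\cdot X)$ and of $\mathbb E\,e(\theta\cdot Y)=\prod_i(1-2\mu\sin^2\pi\theta_i)$, respectively. These satisfy
$$|\mathbb E\,e(\theta\cdot X)|\le e^{-|\theta|^2/2},\qquad e^{-4\mu|\theta|^2}\le\mathbb E\,e(\theta\cdot Y)\le e^{-2\mu|\theta|^2}.\tag{2}$$

Suppose that $Z$ has independent integer coordinates, each of which takes some two consecutive values with probability at least $1/20$ each. Then $|\mathbb E\,e(\theta\cdot Z)|\le\prod_i(1-\frac1{20}\sin^2\pi\theta_i)\le\mathbb E\,e(\theta\cdot Y)$. Integration over the annihilator of any subgroup $V\subseteq\mathbb Z^d$ yields
$$\Pr(Z\in z+V)\le\Pr(Y\in V)\quad\text{for all }z\in\mathbb Z^d.\tag{3}$$
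The same holds for $Z=Y$. Taking $Z=X$ gives $u(G)\le v(G)$.

**Definition 3.** *An element $\theta\ne0$ of $\mathbb T^d$ is* sparse *if it has at most $d/20$ nonzero coordinates, and* spread *if $|\theta|^2\ge d/4$. A group is* spread *if all its nonzero elements are spread.*

By (2), a spread group of order at most $e^{\eta d/10}$ satisfies
$$u(G)\le v(G)\le\frac1{|G|}+e^{-\mu d/2}\le\frac{1+1/d}{|G|}.\tag{4}$$

First, we dispose of sparse elements.

**Lemma 4.** *Let $X_1,\dots,X_s$ be independent uniform vectors, $s\ge d-3$. The event that some sparse $\theta$ is orthogonal to all of them is negligible.*

*Proof.* Restrict the vectors to a set $I$ of $k=\lfloor d/20\rfloor$ coordinates, and let $t=\lfloor s/2\rfloor$. Exposing rows one at a time shows that, over any field, a uniform $k\times t$ matrix has rank less than $k$ with probability at most $2^{k-t}$.

Thus, except with probability $(1+d^2)2^{k-t}$, the first $t$ restricted vectors have a nonzero $k\times k$ minor, and the next $t$ have rank $k$ modulo each prime divisor of this minor. The restricted vectors then generate $\mathbb Z^I$, so no nonzero $\theta$ supported on $I$ is orthogonal to them. There are at most $(20e)^{d/20}\le2^{0.3d}$ sets $I$, whereas $k-t\le-0.45d+2$. □

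The next lemma is a version of the Fourier comparison that underlies the swapping method [7, 8, 14].

**Lemma 5.** *Let $G$ be a finite group without sparse elements, and let $v(G)\ge e^{-\eta d}$. If $v(G)\le100/|G|$, then $u(G)\le1.02/|G|$. Otherwise, $u(G)\le v(G)/50$.*

*Proof.* Let $j=10^4$, $t_0=\sqrt{d/40}/j$, and $B(t)=\{\theta\in G:|\theta|\le t\}$. For $0\ne\theta\in G$, the mean of $|\cdot|^2$ over the cyclic group $\langle\theta\rangle$ is half the number of nonzero coordinates of $\theta$. This exceeds $d/40$, so $B(jt_0)$ contains no nontrivial subgroup.

For $t\le t_0$, the $j$-fold sumset of $B(t)$ lies in $B(jt)$. It contains $0$, and hence its own stabilizer, which must therefore be trivial. Kneser's theorem gives $|B(t)|-1\le(|B(jt)|-1)/j$. Consequently,
$$\sum_{0\ne\theta\in G}e^{-|\theta|^2/2}=\int_0^\infty(|B(t)|-1)\,te^{-t^2/2}\,dt\le\frac1j\sum_{0\ne\theta\in G}e^{-|\theta|^2/(2j^2)}+|G|e^{-t_0^2/2}.$$
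Here, $1/(2j^2)=4\mu$ and $t_0^2/2=2\eta d$. With (2) we obtain
$$u(G)\le\frac1{|G|}+\frac{v(G)}j+e^{-2\eta d}\le\frac1{|G|}+\frac{2v(G)}j,$$
which implies both claims. □

For the swapping step, let $\Lambda\subseteq\mathbb Z^d$ be a subgroup of finite index and $p$ a prime. We say that a family of vectors *spans* $V$ if, together with $p\Lambda$, it generates the group $V$.

**Lemma 6.** *Let $V=G^\perp$ satisfy $p\Lambda\subseteq V\subseteq\Lambda$, $v(G)\ge e^{-\eta d}$, and $u(G)\le v(G)/50$. Let $Z=(Z_1,\dots,Z_s)$, $d-3\le s\le d$, consist of independent vectors, of which at most one is lazy and the others are uniform. For a set $I$ of $l=\lfloor d/2\rfloor$ indices, let $Z^I$ arise by replacing the $Z_i$, $i\in I$, with new independent lazy vectors. Then*
$$\Pr(Z\text{ spans }V)\le4^{-d}\sum_I\Pr(Z^I\text{ spans }V).$$
*For $s=d$, this remains true if the events on both sides also require a nonzero determinant.*

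*Proof.* Write $v=v(G)$, and let $Y_1,\dots,Y_l$ be the new vectors. Given its predecessors, $Y_k$ lies in the group generated by them and $p\mathbb Z^d$ with probability at most $(1-\mu)^{d/2}\le v/2$. So, with probability at least $(v/2)^l$, all $Y_k$ lie in $V$ and are linearly independent in $\Lambda/p\Lambda$.

If this happens and $Z$ spans $V$, the Steinitz exchange lemma provides a set $I$ such that $Z^I$ spans $V$. For fixed $I$, the removed vectors are independent of $Z^I$, and all of them lie in $V$ with probability at most $v^l50^{1-l}$. Hence,
$$(v/2)^l\Pr(Z\text{ spans }V)\le v^l50^{1-l}\sum_I\Pr(Z^I\text{ spans }V).$$
The first claim follows from $2^l50^{1-l}\le4^{-d}$.

For the second claim, we show that the exchange can preserve a nonzero determinant. We insert the $Y_k$ one at a time. If $z_1,\dots,z_d$ is the current family, there is a relation $b_0Y_k=\sum b_iz_i$ whose integer coefficients have greatest common divisor 1. It remains nontrivial modulo $p$. Since $Y_1,\dots,Y_k$ are independent in $\Lambda/p\Lambda$, some $z_i$ other than the vectors already inserted has $p\nmid b_i$. Replacing this $z_i$ by $Y_k$ preserves both the span in $\Lambda/p\Lambda$ and the span over $\mathbb Q$. □

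Exchange arguments need a field. We can nevertheless treat composite moduli by removing a single prime factor from a minimal counterexample.

**Lemma 7.** *Let $X_1,\dots,X_s$ be independent uniform vectors, $d-3\le s\le d$. Outside a negligible event, every nonzero $\theta$ of order at most $e^{\eta d/10}$ that is orthogonal to all of them is spread.*

*Proof.* Let $\theta$ be a counterexample of minimal order $m$, and let $p$ be a prime divisor of $m$. By minimality, $G_0=\langle p\theta\rangle$ is spread. Put $\Lambda=G_0^\perp$ and
$$G=\{\theta':p\theta'\in G_0,\ \theta'\perp X_1,\dots,X_s\}.$$
Then $\theta\in G$, and $X_1,\dots,X_s$ span $G^\perp$.

We fix $m$ and $p$ and use a union bound. There are at most $(m/p)^d$ spread cyclic groups $G_0$ of order $m/p$. By (4), any $k$ independent vectors, each uniform or lazy, with $d-4\le k\le d$, satisfy
$$\sum_{G_0}\Pr(\text{all }k\text{ vectors are orthogonal to }G_0)\le3m^4.\tag{5}$$
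We discard the event of Lemma 4, which does not depend on $m$ and $p$. Then Lemma 5 leaves three cases.

*Case 1: $u(G)\le1.02/|G|$.* For $\theta$ uniform among the solutions of $m\theta=0$, the mean of $|\theta|^2$ is $d/2$. Hoeffding's inequality therefore leaves at most $e^{-d/8}m^d$ choices for $\theta$. Given $\theta$, the quotient $G/\langle\theta\rangle$ is a subspace of $\{\theta':p\theta'\in G_0\}/\langle\theta\rangle\cong\mathbb F_p^{d-1}$. There are at most $4p^{k(d-1-k)}$ subspaces of dimension $k$. So this case has probability at most
$$e^{-d/8}m^d\sum_{k\ge0}4p^{k(d-1-k)}\Bigl(\frac{1.02}{mp^k}\Bigr)^s\le4m^3e^{-d/10}\sum_{k\ge0}p^{k(2-k)}\le12m^4e^{-d/10}.$$

*Case 2: $u(G)>1.02/|G|$ and $v(G)<e^{-\eta d}$.* Here, $|G|>e^{\eta d}>m^3$. If the $X_i$ were linearly independent in $\Lambda/p\Lambda$, we would have $|G|=(m/p)p^{d-s}\le m^3$. Thus, some $s-1$ of them already span $G^\perp$. Given these vectors and $G_0$, the remaining vector lies in $G^\perp$ with probability less than $e^{-\eta d}$. By (5), this case has probability at most $3dm^4e^{-\eta d}$.

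*Case 3: $v(G)\ge e^{-\eta d}$ and $u(G)\le v(G)/50$.* We apply Lemma 6. For fixed $G_0$ and $I$, the events that $Z^I$ spans $G^\perp$ are disjoint for different $G$, and they imply $Z^I\perp G_0$. By (5), this case has probability at most $3m^42^{-d}$.

Summing over the at most $e^{\eta d/5}$ pairs $(m,p)$ gives $O(de^{-2\eta d/5})$. □

Large primes are too numerous for a union bound. This is where the second part of Lemma 6 is needed.

**Lemma 8.** *For every $\varepsilon>0$ there is some $\gamma>0$ with the following property. Let $X_1,\dots,X_{d-1}$ be independent uniform vectors, and define $\lambda\in\mathbb Z^d$ by $\lambda\cdot z=\det(z,X_1,\dots,X_{d-1})$. Outside a negligible event,*
$$\Pr\nolimits_Y(\lambda\cdot Y\equiv0\bmod p)\le e^{-\gamma d}\quad\text{for all primes }p>e^{\varepsilon d}.$$

*Proof.* The proof is in three parts. First, we bound a singularity probability. Take a prime $p_0$ between $\frac12e^{\eta d/10}$ and $e^{\eta d/10}$, and a primitive integer vector $b$ orthogonal to $X_1,\dots,X_{d-1}$. By Lemma 7, the group $\langle b/p_0\rangle$ is spread outside a negligible event. By (4), it is thus negligible that a new uniform or lazy vector lies in the rational span of $X_1,\dots,X_{d-1}$. The same bound holds for the span of fewer vectors. Hence, for some $\gamma_0>0$, a square matrix with $d-1$ uniform columns and one further uniform or lazy column is singular with probability at most $e^{-2\gamma_0d}$. We put $\gamma=\min(\gamma_0,\eta,\varepsilon/2)$.

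Second, let $G_p=\{\theta:p\theta=0,\ \theta\perp X_1,\dots,X_{d-1}\}$, so that $|G_p|\ge p$. We claim that, outside a negligible event,
$$v(G_p)<e^{-\gamma d}\quad\text{for all primes }p>e^{\varepsilon d}.\tag{6}$$
By Lemma 4, it suffices to consider the event $E$ that (6) fails for some $G_p$ without sparse elements. For such a group, Lemma 5 gives $u(G_p)\le v(G_p)/50$. Moreover, $Z=(X_1,\dots,X_{d-1},Y)$ spans $G_p^\perp$ with conditional probability at least $e^{-\gamma d}$, where we take $\Lambda=\mathbb Z^d$. Lemma 6 yields
$$e^{-\gamma d}\Pr(E)\le\Pr(\det Z=0)+4^{-d}\sum_I\sum_p\sum_{p\mathbb Z^d\subseteq V\subsetneq\mathbb Z^d}\Pr(Z^I\text{ spans }V,\ \det Z^I\ne0).$$
A given matrix $Z^I$ is counted only for primes dividing its determinant, and for one $V$ per prime. The right-hand side is thus at most $e^{-2\gamma_0d}+d^22^{-d}$. As $\gamma\le\min(\gamma_0,\eta)$, the claim follows.

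Third, we show that the matrix $(X_1,\dots,X_{d-1})$ has rank $d-1$ modulo all these primes. Its $d$ rows are uniform vectors of dimension $d-1$. Outside a negligible event, the first $d-1$ rows are independent over $\mathbb Q$, and every $d-2$ rows satisfy (6) in dimension $d-1$.

If the rank modulo $p$ is less than $d-1$, at least two rows lie in the span of their predecessors modulo $p$. Let row $k+1$ be the second such row. The first $k$ rows are independent over $\mathbb Q$ but dependent modulo $p$, so they determine a list of at most $d^2$ candidates for $p$. For each candidate, their span lies in the span of $d-2$ rows, and hence contains a uniform vector with probability less than $e^{-\gamma(d-1)}$. Summing over $k$ and the candidates gives the bound $d^3e^{-\gamma(d-1)}$.

When the rank modulo $p$ is $d-1$, we have $G_p=\langle\lambda/p\rangle$, and (6) is the assertion. □

The last tool shows that the two coordinates of a random subset sum rarely share a prime factor of a certain kind. It plays the role of Ekedahl's sieve [4]. Auxiliary polynomials from Siegel's lemma were used in sieve problems by Walsh [16], and the Cauchy–Schwarz step is a decoupling as in [3].

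**Lemma 9.** *Let $w_0,\dots,w_d\in\mathbb Z^2$ satisfy $\sum_i\|w_i\|_\infty\le e^H$ with $H\ge1$, and write $w(z)=\sum_{i=1}^dz_iw_i$. Let $\mathcal P$ be a set of primes and $0<\delta\le1$. Assume that*

(a) *$\Pr(t\cdot w(Y)=0)\le\delta$ for every nonzero $t\in\mathbb Z^2$, and*

(b) *$\Pr(w(Y)\equiv0\bmod p)\le\delta$ for every $p\in\mathcal P$.*

*Then the probability $\rho$ that some $p\in\mathcal P$ divides both coordinates of $w_0+w(X)$ is $O(H\delta^{1/12})$.*

*Proof.* Color the indices $1,\dots,d$ independently and uniformly with three colors, and split $w(X)=U_1+U_2+U_3$ accordingly. Given the coloring, the three parts are independent. Let $\kappa$ be the largest conditional probability with which $U_2$ or $U_3$ lies on a given line. We first show that
$$\mathbb E\,\kappa^3\le4\delta.\tag{7}$$

Take three conditionally independent copies $U,U',U''$ of one part. Then $U'-U=w(Z')$ and $U''-U=w(Z'')$, where $Z'$ and $Z''$ are the differences of the underlying Boolean vectors, set to zero outside the color class. Averaged over the coloring, the pairs $(Z'_i,Z''_i)$ are independent, and $Z'_i$ equals $1$ and $-1$ with probability $1/12$ each. Given $Z'_i=0$, the variable $Z''_i$ equals $1$ and $-1$ with probability $1/20$ each. Given $Z'_i\ne0$, it is uniform on $\{0,Z'_i\}$.

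So (3) applies to $Z'$, and to $Z''$ given $Z'$. If the three points are collinear, then $w(Z')=0$ or $w(Z'')$ is a multiple of the nonzero vector $w(Z')$. By (a), this has probability at most $2\delta$. Adding the bounds for $U_2$ and $U_3$ proves (7).

Next, let $P=U_2+U_3$, and let $F$ be a nonzero polynomial in two variables. We claim that, given the coloring,
$$\Pr(F(P)=0)\le2\sqrt\kappa\,\deg F.\tag{8}$$
It suffices to treat an irreducible complex curve $\Gamma$ of degree $g$. For a line, the probability is at most $\kappa$. A curve of degree $g\ge2$ is not invariant under a nonzero translation, since it would otherwise contain a line. By Bézout's theorem, two different translates of $\Gamma$ share at most $g^2$ points. With an independent copy $U_3'$ of $U_3$, the Cauchy–Schwarz inequality gives
$$\Pr(P\in\Gamma)^2\le\Pr(U_2+U_3\in\Gamma,\ U_2+U_3'\in\Gamma)\le\kappa+g^2\kappa,$$
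and (8) follows.

Now let $k=\lceil\delta^{-1/12}\rceil$, and take conditionally independent copies $U_1^{(1)},\dots,U_1^{(k^2)}$ of $U_1$. Each point $S_r=w_0+U_1^{(r)}+P$ is distributed as $w_0+w(X)$. There are more than $2k^2$ monomials of degree at most $2k$. Siegel's lemma therefore provides a nonzero integer polynomial $F$ of degree at most $2k$, with coefficients of size $e^{O(kH)}$, that vanishes at all points $-w_0-U_1^{(r)}$.

Given the coloring, $F$ is independent of $P$. By (7) and (8), $F(P)=0$ has probability $O(k\delta^{1/6})$. Every prime that divides some $S_r$ divides $F(P)$. If $F(P)\ne0$, there are only $O(kH)$ such primes.

Finally, one prime rarely divides two of the points. By (a) and (3), $S_1=0$ has probability at most $\delta$. Condition on a Boolean vector underlying $S_1$ for which $S_1\ne0$. This leaves the coloring uniform and determines $O(H)$ prime divisors of $S_1$. We have $S_2-S_1=w(Z)$, where the coordinates of $Z$ are independent, and each takes a fixed value from $\{1,-1\}$ with probability $1/6$ and is zero otherwise. By (b) and (3), $S_1$ and $S_2$ have a common divisor in $\mathcal P$ with probability $O(H\delta)$. The same holds for every other pair.

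The expected number of points $S_r$ with a divisor in $\mathcal P$ is $k^2\rho$. Altogether,
$$\rho=O\bigl(H/k+k\delta^{1/6}+k^4H\delta\bigr)=O(H\delta^{1/12}).\qquad\square$$

## 5 On Ellipsoids Through Random Boolean Points

From now on, $d=n+1$, and $x^1,\dots,x^d$ are independent uniform points of $\{0,1\}^n$. If they are affinely independent, every Boolean point $y$ has affine coordinates $\alpha(y)\in\mathbb Q^d$, defined by $y=\sum_i\alpha_i(y)x^i$ and $\sum_i\alpha_i(y)=1$. Let $m(y)$ be their least common denominator. We first show that it is large. The lemma is modeled on [17, Lemma 6].

**Lemma 10.** *There is some $h>0$ such that, outside a negligible event, the points $x^i$ are affinely independent and $m(y)>e^{hn}$ for every other Boolean point $y$.*

*Proof.* Let $h=1/(15C)$, with the constant $C$ from Section 2. Multiplying the vectors $(1,2x^i-\mathbf 1)$ by independent random signs gives a uniform sign matrix. By the theorem of Rudelson and Vershynin, its least singular value exceeds $\sqrt d\,e^{-hn}$ outside a negligible event. Then the points are affinely independent, and $|\alpha_i(y)|\le e^{hn}$ for all $i$ and $y$.

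If $m(y)\le e^{hn}$, the vector $b=m(y)(\alpha(y),-1)\in\mathbb Z^{d+1}$ is an affine dependence of $x^1,\dots,x^d,y$ with entries of absolute value at most $e^{2hn}$. Let $\rho(b)$ be the probability that $b\cdot\xi=0$ for $\xi$ uniform in $\{0,1\}^{d+1}$. The expected number of such pairs $(b,y)$ with $\rho(b)\le e^{-3hn}$ is at most
$$(3e^{2hn})^{n+2}\,2^n\,e^{-3hn^2}=e^{-\Omega(n^2)}.$$

Suppose instead that there is a pair with $\rho(b)>e^{-3hn}$ and $y\notin\{x^1,\dots,x^d\}$. Append $C$ random bits to each $x^i$ and to $y$. The dependence survives with probability at least $e^{-3Chn}=e^{-n/5}$. In that case, the affine hull of $n+1$ uniform points of $\{0,1\}^{n+C}$ contains a further Boolean point. After passing to sign vectors as above, the theorem of Kahn, Komlós, and Szemerédi bounds the probability of the latter event by $O(n^3(3/4)^n)$. So such a pair exists with probability $O(n^3(3/4)^ne^{n/5})$, which is exponentially small. □

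We are ready for the geometric result used in Section 3.

**Theorem 11.** *There is an absolute constant $\gamma>0$ such that, for all sufficiently large $n$ and every non-diagonal $A$, the points $x^1,\dots,x^{n+1}$ form a generic set with probability at least $1-e^{-\gamma n}$.*

*Proof.* We first reduce the statement to a question of divisibility. Then we treat moderate divisors and large primes separately.

*Reduction to integers.* For an affinely independent set $B$ of $d$ Boolean points and a Boolean point $y$, the coincidence $\ell_B(y)=q(y)$ means
$$\sum_i\alpha_i(y)\,q(x^i)=q(y).\tag{9}$$
This is unaffected by adding an affine function to $q$. It is therefore a homogeneous linear equation in the entries $A_{jk}$, $j<k$. By Cramer's rule, it can be written with integer coefficients of absolute value at most $(d+1)!$.

Consider the system of all such equations that are satisfied by $A$. It has a nonzero solution, since $A$ is not diagonal. Again by Cramer's rule, it has an integer solution $(a_{jk})$ with greatest common divisor 1 and $|a_{jk}|\le e^{n^4}$. Passing to this solution preserves every coincidence. Hence, we may assume that
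$$q(x)=\sum_{j<k}a_{jk}x_jx_k.$$

Let $X_j=(x^1_j,\dots,x^d_j)$ for $j=1,\dots,n$. These are independent uniform vectors of dimension $d$. Let $Q=(q(x^1),\dots,q(x^d))$ and
$$K=\{\theta\in\mathbb T^d:\theta\perp\mathbf 1,X_1,\dots,X_n,Q\}.$$
If (9) holds, then $\alpha(y)$ modulo 1 is an element of $K$ of order $m(y)$.

Put $\varepsilon=\min(h,\eta/30)$ and $W=e^{\varepsilon n}$. An integer greater than $W$ has a prime divisor greater than $W$ or a divisor in $(W,W^2]$. By Lemma 10, it suffices to show that $K$ has an element of such an order only on a negligible event. By Lemma 7, applied to $X_3,\dots,X_n$, we may assume that all nonzero elements of order at most $W^2$ orthogonal to these vectors are spread.

In both remaining parts we use the elementary inequality
$$\sin^2\pi b+\sin^2\pi(b+t)\ge\tfrac12\sin^2\pi t.\tag{10}$$

*Orders $m\in(W,W^2]$.* Fix an element $\theta\perp\mathbf 1$ of order $m$ that generates a spread group. There are at most $m^n$ such elements. Put $u=u(\langle\theta\rangle)$. In the probability of $\theta\in K$, we write the indicator of $\theta\perp Q$ as $\frac1m\sum_{t=0}^{m-1}e(t\theta\cdot Q)$. The term $t=0$ contributes $u^n/m$.

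For $t\ne0$ there is a pair $j<k$ with $ta_{jk}\not\equiv0\bmod m$, because the coefficients have no common divisor. Then $\phi=ta_{jk}\theta$ is spread. Condition on all columns other than $X_j$ and $X_k$, and expand the indicators of $\theta\perp X_j$ and $\theta\perp X_k$ in the same way. Up to a factor of modulus one, each resulting expectation is a product over $i$ of terms
$$\frac14\sum_{y,z\in\{0,1\}}e(\phi_iyz+b_iy+b_i'z)$$
with certain $b_i,b_i'\in\mathbb T$. By (10), such a term has modulus at most
$$\tfrac12\bigl(|\cos\pi b_i|+|\cos\pi(b_i+\phi_i)|\bigr)\le1-\tfrac18\sin^2\pi\phi_i.$$
The product is thus at most $e^{-|\phi|^2/8}\le e^{-d/32}$ in modulus. The other $n-2$ columns are orthogonal to $\theta$ with probability $u^{n-2}$. Using (4), we obtain
$$\Pr(\theta\in K)\le u^n/m+u^{n-2}e^{-d/32}\le6m^{-n-1}.$$

So the expected number of such $\theta$ in $K$ is at most $6/m$. If there is one, there are at least $\varphi(m)\ge\sqrt{m/2}$ of them, namely the generators of $\langle\theta\rangle$, where $\varphi$ is Euler's function. The total probability for these orders is therefore $O(\sum_{m>W}m^{-3/2})=O(W^{-1/2})$.

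*Prime orders $p>W$.* Fix a prime $p_0\in(W,2W]$. After renumbering the variables, which can be done at the outset, we have $p_0\nmid a_{12}$. Write $q(x)=x_1L(x)+q'(x)$, where $L(x)=\sum_{k\ge2}a_{1k}x_k$ and $q'$ does not depend on $x_1$. Define $\lambda\in\mathbb Z^d$ by $\lambda\cdot z=\det(z,\mathbf 1,X_2,\dots,X_n)$, and let
$$w_0=\Bigl(0,\sum_i\lambda_iq'(x^i)\Bigr),\qquad w_i=\lambda_i\bigl(1,L(x^i)\bigr)\quad(i=1,\dots,d).$$
These vectors depend only on $X_2,\dots,X_n$, and
$$(\lambda\cdot X_1,\ \lambda\cdot Q)=w_0+w(X_1).$$
If $K$ has an element of prime order $p$, the matrix $(\mathbf 1,X_1,\dots,X_n,Q)$ has rank less than $d$ modulo $p$. Then $p$ divides both minors $\lambda\cdot X_1$ and $\lambda\cdot Q$.

We want to apply Lemma 9 to $X_1$, with $H=2n^4$ and with $\mathcal P$ the set of primes greater than $W$. It remains to verify (a) and (b), for an exponentially small $\delta$, outside a negligible event of $X_2,\dots,X_n$.

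For (b), replace $X_j$ by $\mathbf 1-X_j$ whenever its last entry is 1. This changes $\lambda$ at most by a sign. The new columns have last entry 0, and their first $n$ entries are independent and uniform. Expansion along the last row shows that $(\lambda_1,\dots,\lambda_n)$ is, up to sign, the vector of Lemma 8 in dimension $n$. Conditioning on the last coordinate of $Y$ and using (3), we get
$$\Pr\nolimits_Y(\lambda\cdot Y\equiv0\bmod p)\le e^{-\Omega(n)}\quad\text{for all }p>W.$$
Since $\lambda\cdot Y$ is the first coordinate of $w(Y)$, this gives (b). It also shows that $\lambda\not\equiv0\bmod p_0$, so $\lambda/p_0$ generates a spread group of order $p_0$.

For (a), condition on $X_3,\dots,X_n$. Consider an element $\theta$ orthogonal to these vectors that generates a spread group of order $p_0$. By (4), the expected number of such elements is at most $3p_0^3$. For a residue $b$ modulo $p_0$, let $\theta^{(b)}$ have the coordinates $(b+L(x^i))\theta_i$.

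Each of these coordinates is a constant plus $x^i_2a_{12}\theta_i$. By (10), the mean of $|\theta^{(b)}|^2$ over $X_2$ is at least $|a_{12}\theta|^2/4\ge d/16$. Hoeffding's inequality and a union bound show that, except with probability $3p_0^4e^{-d/512}$,
$$|\theta^{(b)}|^2\ge d/32\quad\text{for all such }\theta\text{ and all }b.$$

Now let $t=(t_1,t_2)$ be a nonzero integer vector, which we may take to be primitive. Let $\psi\in\mathbb T^d$ have the coordinates $\lambda_i(t_1+t_2L(x^i))/p_0$, and let $0<r<p_0$. If $p_0\mid t_2$, then $r\psi$ is a nonzero multiple of $\lambda/p_0$. Otherwise, $r\psi=\theta^{(b)}$ with $\theta=rt_2\lambda/p_0$ and $b\equiv t_1t_2^{-1}\bmod p_0$. In both cases, $|r\psi|^2\ge d/32$. By (2),
$$\Pr\nolimits_Y(t\cdot w(Y)=0)\le\Pr\nolimits_Y(\psi\perp Y)\le\frac1{p_0}+e^{-\mu d/16}.$$
This proves (a). Lemma 9 now bounds the probability that $K$ has an element of prime order greater than $W$ by $O(n^4\delta^{1/12})$, apart from the negligible events already discarded. This completes the proof. □

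## 6 Conclusions

We have determined, asymptotically and for every weighted norm, how many Boolean functions a generalized binary RBF neuron computes. Only two cases occur. Diagonal matrices give exactly the linear threshold functions. All other matrices give about $2^{n-1}/(n+1)$ times as many, regardless of the number, position, and size of their nonzero off-diagonal entries.

The choice among non-diagonal norms thus affects the count only in an exponentially small correction. The constant $\gamma$ from our proof is tiny, and we have not determined the true exponent of this correction or its dependence on the matrix. It would also be interesting to know which norms give the fewest and the most functions for a given $n$.
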